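\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}

\title{The logarithmic factor in the discrete approximation of
expected maxima of Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a continuous zero-mean Gaussian process with
$\|X_t-X_s\|_2\le C|t-s|^H$, $0<H<1$, and let $\Delta_n$ be the difference
between its expected maxima over $[0,1]$ and over the grid $\{i/n\}$.
Borovkov, Mishura, Novikov and Zhitlukhin proved that
$\Delta_n=O(n^{-H}\sqrt{\ln n})$ and suggested that the logarithm can be
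dropped. We show that $\Delta_n\le 4.2\,Cn^{-H}H^{-1/2}$ for all $n$ and $H$
whenever $X$ has stationary increments, and we extend this bound to almost
stationary increments. The proof uses a pathwise form of the
Sudakov--Fernique inequality. Under two conditions on the covariance we show
that $n^{-H}H^{-1/2}$ is the exact order of $\Delta_n$. The conditions hold for
all quasihelices with stationary increments (uniformly for $H$ bounded away
from~$1$) and for the sub-fractional and bi-fractional Brownian motions.
In the full H\"older class the logarithm is needed. For fixed $H$, the worst
error is asymptotic to $2^{1/2-H}Cn^{-H}\sqrt{\ln n}$, and a single quasihelix
can have errors of this order for infinitely many~$n$.
\end{abstract}

\section{Introduction}

The expected maximum of a continuous zero-mean Gaussian process $X$ over
$[0,1]$ is usually computed by simulating $X$ on a uniform grid. This paper is
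about the resulting bias
\[
\Delta_n(X):=\E\max_{0\le t\le1}X_t-\E\max_{0\le i\le n}X_{i/n}.
\]
Throughout, $H\in(0,1)$, $d(s,t):=\|X_t-X_s\|_2$ and $\rho(s,t):=|t-s|^H$.
Our basic assumption is
\begin{equation}\label{hol}
d(s,t)\le C\rho(s,t)\quad\text{for all } s,t\in[0,1].
\end{equation}
If $d/\rho$ is also bounded away from zero, $X$ is called a quasihelix. The
model example is the fractional Brownian motion (fBm) $B^H$, for which
$B^H_0=0$ and $d=\rho$. We put $M_H:=\E\max_{0\le t\le1}B^H_t$.

Borovkov, Mishura, Novikov and Zhitlukhin~\cite[Theorems 1 and 2]{BMNZ} proved
that the expected maximum of a quasihelix is of order $H^{-1/2}$, and that
\eqref{hol} implies
\begin{equation}\label{old}
\Delta_n(X)\le\frac{2C\sqrt{\ln n}}{n^H}
\Bigl(1+\frac4{n^H}+\frac{0.0074}{(\ln n)^{3/2}}\Bigr),\qquad n\ge2^{1/H}.
\end{equation}
They suggested that the logarithm in this general bound is not needed
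\cite[Remark 4]{BMNZ}, and they pointed out the lack of a good lower bound.

Our main results are as follows. First, if $X$ satisfies \eqref{hol} and has
stationary increments, then
\begin{equation}\label{new}
\Delta_n(X)\le\frac{4.2\,C}{n^H\sqrt H}\qquad\text{for all } n\ge1 .
\end{equation}
Neither self-similarity nor a lower bound on $d$ is required. At the cost of a
larger constant, stationarity can be replaced by a one-sided condition on $d$
(Theorem~\ref{upper}). Since $H^{-1}\le\log_2n$ in the range of \eqref{old},
the bound \eqref{new} loses nothing in order when $H$ is small.

Second, if in addition $d\ge C_1\rho$ on $[0,1]^2$ and $H\le H_0<1$, then
\eqref{new} can be reversed, with a constant that depends only on $C_1/C$ and
$H_0$. Thus the order of the error is determined jointly in $n$ and $H$. This is
a special case of Theorem~\ref{two}, which gives two-sided bounds under two
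covariance conditions that do not involve stationarity.

Third, some assumption beyond \eqref{hol} is necessary. For fixed $H$,
\[
\sup_{X\text{ satisfying }\eqref{hol}}\Delta_n(X)\sim
2^{1/2-H}\,\frac{C\sqrt{\ln n}}{n^H},\qquad n\to\infty,
\]
which identifies the best leading constant in \eqref{old}. Moreover, there is a
quasihelix, with $d/\rho$ uniformly as close to $1$ as we wish, whose error is
of order $n^{-H}\sqrt{\ln n}$ for infinitely many $n$ (Theorem~\ref{logs}). So
the suggestion of \cite{BMNZ} is correct for stationary increments and false in
general.

The closest earlier result is the refinement of \eqref{old} in \cite{BMNZ2}:
for fixed $H<1/2$ one has $\Delta_n(B^H)\le(1+o(1))n^{-H}\sqrt{\ln n}$. That
paper also improves the upper bound for $M_H$ and gives a lower bound for
$\Delta_n(B^H)$, which is non-trivial only for small $H\ln n$. For the Brownian
motion the asymptotics of $\Delta_n$ are classical \cite{AGP,Siegmund}.
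Bisewski and Jasnovidov~\cite{BJ} studied the related discretization error of
Pickands' constant, and bounded it without a logarithm for $H<1/2$ and with one
for $H>1/2$. More recently, M\"onch~\cite{Monch} found the local limit of the
fBm at its maximum for $H<1/2$. Sharp persistence asymptotics for the fBm were
obtained there and, for all $H$, by Hashorva and Novikov~\cite{HN}. These works
use the particular covariance of the fBm. Our concern is with general Gaussian
processes and with constants that are uniform as $H\to0$.

Section~\ref{s2} proves the comparison inequality behind \eqref{new}, and
Section~\ref{s3} applies it to $\Delta_n$. The two-sided bounds are obtained in
Section~\ref{s4} by a different argument. Section~\ref{s5} treats the full
H\"older class, and Section~\ref{s6} gives examples with non-stationary
increments. The known results that we use are stated in the Appendix.

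\section{A pathwise comparison of maxima}\label{s2}

The logarithm in \eqref{old} comes from a union bound over the cells of the
grid. We avoid it by comparing the maximum over the grid directly with the
maximum over a shifted grid. This requires an inequality that does not depend
on the number of points.

\begin{theorem}\label{path}
Let $(X_1,\dots,X_m,Y_1,\dots,Y_m)$ be a zero-mean Gaussian vector such that
\[
\|Y_i-Y_j\|_2\le\|X_i-X_j\|_2,\qquad \|Y_i-X_i\|_2\le\sigma
\qquad\text{for all } i,j.
\]
Then, for every $\lambda\ge0$,
\[
\E\exp\Bigl\{\lambda\bigl(\max_iY_i-\max_iX_i\bigr)\Bigr\}
\le\exp\{\pi^2\lambda^2\sigma^2/8\}.
\]
\end{theorem}

\begin{remark}
Differentiation at $\lambda=0$ gives the Sudakov--Fernique inequality. When $Y$
is an independent copy of $X$, one gets the concentration bound of Maurey and
Pisier~\cite{Pisier} for a maximum, and the last step of the proof is theirs.
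The path joining $X$ to $Y$ is the ``leapfrog'' motion from discrete
geometry~\cite{Alexander,BC}. The middle step is a discrete analogue of the
change of measure under monotone shifts, cf.~\cite{UZ}. We do not claim that
the constant $\pi^2/8$ is optimal.
\end{remark}

\begin{proof}
Write $X_i=\langle g,x_i\rangle$ and $Y_i=\langle g,y_i\rangle$, where $g$ is
standard Gaussian in some $\R^k$. Let $G=(g,g')$ be standard Gaussian in
$\R^{2k}$, and put
\[
z_i(\varphi):=\Bigl(\frac{x_i+y_i}2+\frac{x_i-y_i}2\cos\varphi,\
\frac{x_i-y_i}2\sin\varphi\Bigr),\qquad 0\le\varphi\le\pi .
\]
Then $z_i(0)=(x_i,0)$, $z_i(\pi)=(y_i,0)$ and $|z_i'|\le\sigma/2$. The function
\[
|z_i-z_j|^2=\frac{1+\cos\varphi}2|x_i-x_j|^2+\frac{1-\cos\varphi}2|y_i-y_j|^2
\]
is non-increasing in $\varphi$, so
\begin{equation}\label{mono}
\langle z_i'-z_j',z_i-z_j\rangle\le0 .
\end{equation}

To break ties, take distinct numbers $c_1,\dots,c_m$, and consider the
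Lipschitz function $\Psi(\varphi):=\max_i(\langle G,z_i(\varphi)\rangle+c_i)$.
Fix $\varphi$ and let
\[
D_i:=\{u\in\R^{2k}:\langle u,z_i-z_j\rangle>c_j-c_i\text{ for all } j\ne i\}.
\]
Almost surely $G$ lies in exactly one $D_i$, and then
$\Psi'(\varphi)=\langle G,z_i'\rangle$.

For $\mu\ge0$ the translates $D_i-\mu z_i'$ are pairwise disjoint. Indeed, if
$u+\mu z_i'\in D_i$ and $u+\mu z_j'\in D_j$ with $i\neq j$, then
\[
\langle u+\mu z_i',z_i-z_j\rangle>c_j-c_i,\qquad
\langle u+\mu z_j',z_j-z_i\rangle>c_i-c_j,
\]
and the sum of these inequalities contradicts \eqref{mono}. Shifting the
Gaussian density, we obtain
\[
\E e^{\mu\Psi'(\varphi)}
=\sum_ie^{\mu^2|z_i'|^2/2}\,\P(G\in D_i-\mu z_i')\le e^{\mu^2\sigma^2/8}.
\]
By Jensen's inequality and Fubini's theorem,
\[
\E e^{\lambda(\Psi(\pi)-\Psi(0))}
\le\frac1\pi\int_0^\pi\E e^{\pi\lambda\Psi'(\varphi)}\,d\varphi
\le e^{\pi^2\lambda^2\sigma^2/8}.
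\]
It remains to let $\max_i|c_i|\to0$.
\end{proof}

\section{Upper bounds for the discrete approximation}\label{s3}

In this section we apply chaining to the shift of the grid. The first part of
the next theorem contains \eqref{new} as the case $\kappa=0$. The second part
needs no H\"older condition.

\begin{theorem}\label{upper}
{\rm(i)} Suppose that $X$ satisfies \eqref{hol} and that, for some
$\kappa\ge0$,
\begin{equation}\label{shift}
d(s+h,t+h)\le(1+\kappa h^H)\,d(s,t),\qquad 0\le s\le t\le t+h\le1 .
\end{equation}
Then, for every $n\ge1$,
\[
\Delta_n(X)\le\frac{(4.2+10\kappa)\,C}{n^H\sqrt H}.
\]

{\rm(ii)} There is an absolute constant $L$ such that, for every continuous
zero-mean Gaussian field $X$ on $\R^k$ with stationary increments and all
non-empty compact sets $S,T\subset\R^k$,
\[
\E\max_{S+T}X\le\E\max_SX+L\,\E\max_TX .
\]
In particular, for $k=1$ one has $\Delta_n(X)\le L\,\E\max_{0\le t\le1/n}X_t$.
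\end{theorem}

\begin{remark}
The point of (ii) is the coefficient $1$ in front of $\E\max_SX$. If
$t\mapsto d(0,t)^2$ is subadditive, as it is for the fBm with $H\le1/2$, then
(ii) holds with $L=1$ by the ordinary Sudakov--Fernique inequality: compare
$X_{s+t}$ with $X_s+X'_t$, where $X'$ is an independent copy of $X$.
Theorem~\ref{path} is what allows us to do without subadditivity.
\end{remark}

\begin{proof}
(i) Replacing $X$ by $(X-X_0)/C$, we may assume that $C=1$ and
$\|X_t\|_2\le1$. Let $m:=\lceil5^{1/H}\rceil$, so that $5\le m^H\le6$. For
$k\ge0$ put
\[
\ell_k:=\frac1{nm^k},\qquad U_k:=\{j\ell_k:0\le j<m^k\},\qquad
M(h):=\max_{0\le i<n}X_{i/n+h},
\]
and $w_k:=\E\max_{h\in U_k}M(h)$. Then $w_k\uparrow w:=\E\max_{[0,1]}X$ and
$\Delta_n(X)\le w-w_0$.

Let $k\ge1$. For $h\in U_k$ let $h'$ be the largest element of $U_{k-1}$ not
exceeding $h$, so that $0\le h-h'<\ell_{k-1}$. Put
$q_k:=1+\kappa\ell_{k-1}^H$. By \eqref{hol} and \eqref{shift},
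Theorem~\ref{path} applies to the vectors $(q_kX_{i/n+h'})_{0\le i<n}$ and
$(X_{i/n+h})_{0\le i<n}$ with $\sigma=(1+\kappa)\ell_{k-1}^H$. Since
$|U_k|=m^k$, Proposition~\ref{pmax}(i) gives
\[
w_k-q_kw_{k-1}\le\E\max_{h\in U_k}\bigl(M(h)-q_kM(h')\bigr)
\le\frac\pi2(1+\kappa)\ell_{k-1}^H\sqrt{2k\ln m}.
\]
Hence
\[
w_k-w_{k-1}\le\frac{5^{1-k}}{n^H}
\Bigl(\kappa w+\frac\pi2(1+\kappa)\sqrt{\frac{2k\ln6}H}\Bigr).
\]
We have $\sum_{k\ge1}5^{1-k}=5/4$ and, by the Cauchy--Schwarz inequality,
$\sum_{k\ge1}\sqrt k\,5^{1-k}\le(5/4)^{3/2}$. As
$\frac\pi2\sqrt{2\ln6}\,(5/4)^{3/2}<4.2$, summation over $k$ yields
\begin{equation}\label{sum}
w-w_0\le n^{-H}\Bigl(\frac54\kappa w+\frac{4.2(1+\kappa)}{\sqrt H}\Bigr).
\end{equation}
For $X=B^H$, $n=1$ and $\kappa=0$ this reads
\begin{equation}\label{MH}
M_H\le4.2/\sqrt H .
\end{equation}
In general $w\le M_H$ by Proposition~\ref{pSF}, so (i) follows from
\eqref{sum} and \eqref{MH}.

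(ii) By continuity we may assume that $S$ and $T$ are finite. Put
$M(t):=\max_{s\in S}X_{s+t}$. Then $\E M(t)=\E\max_SX$ for every $t$.
Theorem~\ref{path} applies to the vectors $(X_{s+t})_{s\in S}$ and
$(X_{s+t'})_{s\in S}$ in either order, with $\sigma=d(t,t')$. Therefore
\[
\P(|M(t)-M(t')|\ge u)\le2\exp\Bigl\{-\frac{2u^2}{\pi^2d(t,t')^2}\Bigr\},
\qquad u>0,
\]
and the claim follows from Proposition~\ref{pTal} applied to $\sqrt2M/\pi$.
For the last assertion take $S=\{i/n:0\le i<n\}$ and $T=[0,1/n]$.
\end{proof}

\section{Two-sided bounds for quasihelices}\label{s4}

We now normalize $X$ so that $d\le\rho$, and impose two conditions with
constants $A\ge1$ and $\varepsilon\in(0,1)$. Let $\cH$ be a closed subspace of
$L_2$ that consists of zero-mean Gaussian variables and contains all $X_t$. It
may be larger than their span.

\begin{itemize}
\item[(R)] For all $s,t,u\in[0,1]$,
\[
|\E(X_u-X_t)(X_s-X_t)|\le A\,\rho(t,u)^{1+\varepsilon}\rho(s,t)^{1-\varepsilon}.
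\]
\item[(N)] For every $r\in(0,1]$ there is an orthogonal projection $\Pi_r$ in
$\cH$ such that $\|\Pi_r(X_t-X_s)\|_2\le Ar$ for all $s,t\in[0,1]$, and
$\|\Pi_r(X_t-X_s)\|_2\ge\rho(s,t)/A$ whenever $\rho(s,t)\le r$.
\end{itemize}

With $\varepsilon=0$, condition (R) would follow from the Cauchy--Schwarz
inequality. With $\varepsilon>0$ it says that adjacent increments of very
different lengths are almost uncorrelated. Condition (N) is a weak form of
local nondeterminism. Taking $r=1$ shows that it implies $d\ge\rho/A$.

\begin{theorem}\label{two}
Suppose that $d\le\rho$ and that {\rm(R)} and {\rm(N)} hold. Then there are
$c,K\in(0,\infty)$, depending only on $A$ and $\varepsilon$, such that
\[
\frac c{n^H\sqrt H}\le\Delta_n(X)\le\frac K{n^H\sqrt H}
\qquad\text{for all } n\ge1.
\]
\end{theorem}

\begin{corollary}
Let $(X_t)_{t\ge0}$ have stationary increments, let
$C_1\rho\le d\le C\rho$ on $[0,1]^2$ with $C_1>0$, and let $H\le H_0<1$. Then
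$X/C$ satisfies {\rm(R)} and {\rm(N)} with $\varepsilon=1-H_0$ and
$A=A(C_1/C,H_0)$. Consequently, for some $c=c(C_1/C,H_0)>0$,
\[
\frac{c\,C}{n^H\sqrt H}\le\Delta_n(X)\le\frac{4.2\,C}{n^H\sqrt H}
\qquad\text{for all } n\ge1.
\]
\end{corollary}

\begin{remark}
Consider a family $X^H$ of such processes with fixed $C_1$ and $C$. By the
Corollary, $\Delta_{n(H)}(X^H)$ stays bounded as $H\to0$ if and only if
$\liminf\sqrt H\,n(H)^H>0$. For stationary increments this sharpens the
necessary condition $\liminf n(H)^H>1$ of \cite[Theorem 3]{BMNZ}.
\end{remark}

The idea of the proof is that doubling the part of $X$ at scales below $r$
raises the expected maximum by only $O(r/\sqrt H)$. By convexity, one can then
change the sizes of these parts slightly at a small cost. Such changes absorb
the errors made in moving points to and from the grid.

We need some preparation. Fix $n$, let $T:=\{i/n:0\le i\le n\}$, and write
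$w(Y):=\E\max_TY$. For $i\ge0$ put
\[
r_i:=2^{-i},\qquad d_i(s,t):=\|\Pi_{r_i}(X_t-X_s)\|_2,\qquad
\delta_i:=w(X+\Pi_{r_i}X)-w(X).
\]
Given finitely many weights $\alpha_i\ge0$ with $\sum\alpha_i\le1$, put
$Q:=\sum\alpha_i\Pi_{r_i}$ and $q:=\sum\alpha_id_i^2$. Since $0\le Q^2\le Q$,
\begin{equation}\label{Qd}
\begin{split}
\|(I+Q)(X_t-X_s)\|_2^2&\ge d(s,t)^2+q(s,t),\\
\|(I-Q)(X_t-X_s)\|_2^2&\le d(s,t)^2-q(s,t).
\end{split}
\end{equation}
The process $X+QX$ is a convex combination of $X$ and the processes
$X+\Pi_{r_i}X$, and $X$ is the midpoint of $X\pm QX$. Since $w$ is convex,
\begin{equation}\label{Qw}
w(X+QX)\le w(X)+\sum\alpha_i\delta_i,\qquad
w(X-QX)\ge w(X)-\sum\alpha_i\delta_i .
\end{equation}
Also, by (N),
\begin{equation}\label{Qlow}
q(s,t)\ge\frac{\alpha_ir_i^2}{4A^2}\qquad\text{if } r_{i+1}<\rho(s,t)\le r_i.
\end{equation}

Let an fBm $B^H$, a standard normal variable $\eta$ and the space $\cH$ be
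independent. For $R>0$ put $\ell:=R^{1/H}$, $j(t):=\lfloor t/\ell\rfloor$ and
\[
V^R_t:=B^H_{t-j(t)\ell}+R\,\eta\,\mathbf 1\{j(t)\text{ is odd}\}.
\]
If $\rho(s,t)\le R$, then $j(s)$ and $j(t)$ are equal or differ by one. This
observation, self-similarity and \eqref{MH} give
\begin{equation}\label{V}
\|V^R_t-V^R_s\|_2\ge\rho(s,t)\ \text{ if }\rho(s,t)\le R,\qquad
\E\sup_tV^R_t\le\frac{5R}{\sqrt H}.
\end{equation}

\begin{lemma}\label{l1}
There is $K_1=K_1(A)$ such that $\delta_k\le K_1r_k/\sqrt H$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Let $p$ be the least integer with $2^p\ge48A^4$. Fix $k$, and take
$\alpha_i:=12A^4r_k^2/r_i^2$ for $0\le i\le k-p$ and $\alpha_i:=0$ otherwise.
Then
\[
\sum\alpha_i\le16A^44^{-p}\le1,\qquad
\sum\alpha_ir_i\le24A^42^{-p}r_k\le r_k/2 .
\]
With $R:=2^pr_k$ we claim that
\[
3d_k(s,t)^2\le q(s,t)+3\|V^R_t-V^R_s\|_2^2 .
\]
If $\rho(s,t)\le R$, this follows from $d_k\le\rho$ and \eqref{V}. Otherwise
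$r_{i+1}<\rho(s,t)\le r_i$ for some $0\le i\le k-p$, and \eqref{Qlow} and (N)
give $q\ge3A^2r_k^2\ge3d_k^2$.

The increments of $X+\Pi_{r_k}X$ have variances $d^2+3d_k^2$. By the claim and
\eqref{Qd}, these do not exceed the corresponding variances for
$X+QX+\sqrt3\,V^R$. Proposition~\ref{pSF}, \eqref{Qw} and \eqref{V} now give
\[
\delta_k\le\sum_{0\le i\le k-p}\alpha_i\delta_i+\frac{9\cdot2^pr_k}{\sqrt H}.
\]
The lemma follows by induction on $k$, with $K_1:=18\cdot2^p$.
\end{proof}

\begin{lemma}\label{l2}
Let $D:=72A^3$, $\theta>0$ and $R\ge D\theta$. The weights can be chosen so that
\[
q(s,t)\ge9A\,\theta^{1+\varepsilon}\rho(s,t)^{1-\varepsilon}\ \text{ if }
\rho(s,t)\ge R,\qquad
\sum\alpha_i\delta_i\le\frac{K_2\theta}{\sqrt H}\Bigl(\frac\theta R\Bigr)^\varepsilon,
\]
where $K_2=K_2(A,\varepsilon)$.
\end{lemma}

\begin{proof}
Take $\alpha_i:=36A^3(\theta/r_i)^{1+\varepsilon}$ if $r_i\ge R$, and
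$\alpha_i:=0$ otherwise. Then $\sum\alpha_i\le72A^3\theta/R\le1$. The first
inequality follows from \eqref{Qlow}. The second follows from Lemma~\ref{l1} by
summing a geometric series, with $K_2:=36A^3K_1/(1-2^{-\varepsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{two}]
Suppose that $\rho(s,s')\le\theta$, $\rho(t,t')\le\theta$ and
$\rho(s,t)\ge\theta$. The variable $\xi:=(X_{t'}-X_t)-(X_{s'}-X_s)$ has
$\|\xi\|_2\le2\theta$, and (R) gives
$|\E\xi(X_t-X_s)|\le2A\theta^{1+\varepsilon}\rho(s,t)^{1-\varepsilon}$. Since
$X_{t'}-X_{s'}=X_t-X_s+\xi$, it follows that
\begin{equation}\label{pert}
|d(s',t')^2-d(s,t)^2|\le8A\,\theta^{1+\varepsilon}\rho(s,t)^{1-\varepsilon}.
\end{equation}

For the upper bound, apply Lemma~\ref{l2} with $\theta=n^{-H}$ and
$R=D\theta$. Let $a(t):=\lfloor nt\rfloor/n$ and
\[
Y_t:=(I+Q)X_{a(t)}+V_t^{R+\theta}.
\]
Then $d(s,t)\le\|Y_t-Y_s\|_2$ for all $s,t\in[0,1]$. Indeed, if
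$\rho(a(s),a(t))\ge R$, this follows from \eqref{Qd}, \eqref{pert} and
Lemma~\ref{l2}. Otherwise $\rho(s,t)\le\rho(a(s),a(t))+\theta<R+\theta$, and it
follows from \eqref{V}. By Proposition~\ref{pSF}, \eqref{Qw} and \eqref{V},
\[
\E\max_{[0,1]}X\le w(X)+\bigl(K_2+5(D+1)\bigr)\frac\theta{\sqrt H}.
\]

For the lower bound, choose $\gamma=\gamma(A,\varepsilon)\in(0,1/D]$ such that
$K_2\gamma^\varepsilon\le1/(10A)$. Apply Lemma~\ref{l2} with $R=n^{-H}$ and
$\theta=\gamma R$. For $a\in T$ and $0\le b\le\theta^{1/H}$, let
$t(a,b):=a+b$ if $a<1$, and $t(1,b):=1-b$. These points lie in $[0,1]$. Put
\[
Y_{a,b}:=(I-Q)X_a+B^H_b/A .
\]
Then $\|Y_{a,b}-Y_{a',b'}\|_2\le d(t(a,b),t(a',b'))$. For $a=a'$ this holds
because $d\ge\rho/A$. For $a\ne a'$ we have $\rho(a,a')\ge R\ge\theta$, so
\eqref{Qd}, Lemma~\ref{l2} and \eqref{pert} give
\begin{align*}
\|Y_{a,b}-Y_{a',b'}\|_2^2
&\le d(a,a')^2-9A\theta^{1+\varepsilon}\rho(a,a')^{1-\varepsilon}+\theta^2\\
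&\le d(t(a,b),t(a',b'))^2 .
\end{align*}
By Proposition~\ref{pSF}, \eqref{Qw} and Proposition~\ref{pfbm}(i),
\[
\E\max_{[0,1]}X\ge w(X-QX)+\frac{\theta M_H}A
\ge w(X)+\Bigl(\frac1{5A}-K_2\gamma^\varepsilon\Bigr)\frac\theta{\sqrt H}.
\]
This proves the lower bound with $c=\gamma/(10A)$.
\end{proof}

\begin{proof}[Proof of the Corollary]
In view of Theorems~\ref{upper} and~\ref{two}, we only need to check (R) and
(N). Assume that $C=1$ and $X_0=0$, and extend $X$ to $\R$ by
Proposition~\ref{pspec}.

Put $\beta:=(1+\varepsilon)H$, so that $1-\beta\ge(1-H_0)^2$. Fix $|b|\le1$ and
let $f(a):=\E X_aX_b$. Condition (R) means that
$|f(a)|\le A|a|^\beta|b|^{2H-\beta}$ for $|a|\le1$. For $|a|\ge|b|$ this follows
from the Cauchy--Schwarz inequality. By stationarity of the increments,
\[
f(2a)-2f(a)=\E X_a\bigl((X_{b-a}-X_b)-X_{-a}\bigr),
\]
so that $|f(a)|\le\frac12|f(2a)|+|a|^{2H}$ for $|a|\le1$. If $0<|a|<|b|$,
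iterate this $m$ times, where $|b|/2<2^m|a|\le|b|$, and use
$|f(2^ma)|\le2(2^m|a|)^{2H}$. The result is
\[
|f(a)|\le2\sum_{j=0}^m2^{-j}(2^j|a|)^{2H}
\le\frac{2|a|^\beta|b|^{2H-\beta}}{1-2^{\beta-1}},
\]
which proves (R).

For (N) we use the notation of Proposition~\ref{pspec}. Let $0<\lambda\le1$.
If $|\omega|\le2/\lambda$, then $|e_\lambda(\omega)|^2\ge\lambda^2/2$. If
$|\omega|>2/\lambda$, then
\[
\frac1\lambda\int_0^\lambda|e_t(\omega)|^2dt
=\frac2{\omega^2}\Bigl(1-\frac{\sin\omega\lambda}{\omega\lambda}\Bigr)
\ge\frac1{\omega^2}.
\]
Since $\int|e_t|^2dF\le t^{2H}$ for $t\in[0,1]$, it follows that
\begin{equation}\label{F}
F([-2/\lambda,2/\lambda])\le2\lambda^{2H-2},\qquad
\int_{|\omega|>2/\lambda}\omega^{-2}F(d\omega)\le\lambda^{2H}.
\end{equation}
Given $r\in(0,1]$, take $\lambda:=D_0r^{1/H}$, where
$D_0:=(4/C_1^2)^{1/(2-2H_0)}\ge1$. Note that $\lambda^H\le D_0r$.

If $\lambda>1$, then $C_1\rho\le d\le1<D_0r$, and we take $\Pi_r=I$. Otherwise
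let $\Pi_r$ correspond to multiplication by the indicator of
$\{|\omega|>2/\lambda\}$. By \eqref{F},
$\|\Pi_r(X_t-X_s)\|_2\le2\lambda^H\le2D_0r$. If $h:=|t-s|\le r^{1/H}$, then
$|e_h|\le h$ and \eqref{F} give
\[
\|(I-\Pi_r)(X_t-X_s)\|_2^2\le2(h/\lambda)^{2-2H}h^{2H}\le\tfrac12C_1^2h^{2H}.
\]
Hence $\|\Pi_r(X_t-X_s)\|_2^2\ge\frac12C_1^2h^{2H}$, which proves (N).
\end{proof}

\section{The logarithmic factor in the general case}\label{s5}

We return to processes that satisfy only \eqref{hol}, or only \eqref{hol} and
its reverse.

\begin{theorem}\label{logs}
{\rm(i)} If $X$ satisfies \eqref{hol}, then for every $n\ge1$
\[
\Delta_n(X)\le\frac C{n^H}\Bigl(2^{1/2-H}\sqrt{\ln(n+1)}+\frac{4.2}{\sqrt H}\Bigr).
\]
For fixed $H$, the supremum of $\Delta_n(X)$ over all such $X$ is asymptotic to
$2^{1/2-H}Cn^{-H}\sqrt{\ln n}$ as $n\to\infty$.

{\rm(ii)} For any $H,\gamma\in(0,1)$ there is a continuous zero-mean Gaussian
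process $X$ such that $(1-\gamma)\rho\le d\le(1+\gamma)\rho$ and
\[
\limsup_{n\to\infty}\frac{n^H\Delta_n(X)}{\sqrt{\ln n}}>0 .
\]
\end{theorem}

\begin{remark}
By (ii), the term $\kappa h^H$ in \eqref{shift} cannot be replaced by a positive
constant, however small. The process in (ii) is an fBm with small bumps added
between the grid points. The height of a bump is a linear functional of the
fBm which, after normalization, has variance at most one but is of order
$\sqrt{\ln n}$ near the point of maximum.
\end{remark}

\begin{proof}
(i) Let $C=1$, and let $\zeta_i$ be the maximum of $X_t-X_{i/n}$ over
$t\in[0,1]$ with $|t-i/n|\le1/(2n)$. Then
$\Delta_n(X)\le\E\max_{0\le i\le n}\zeta_i$, and $\E\zeta_i\le n^{-H}M_H$ by
Proposition~\ref{pSF}. By Proposition~\ref{pmax},
\[
\E\max_{0\le i\le n}(\zeta_i-\E\zeta_i)\le(2n)^{-H}\sqrt{2\ln(n+1)}.
\]
Together with \eqref{MH}, this gives the upper bound.

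For the converse, fix an integer $m\ge1+2^{1/(2H)}$ and independent standard
normal variables $\eta_j$, $0\le j<n/m$. Put
$X_t:=\operatorname{dist}(t,n^{-1}\mathbb Z)^H\eta_j$ on the cell
$[jm/n,(jm+1)/n]$, and $X_t:=0$ outside these cells. If $s$ and $t$ lie in two
different cells of this family, then
\[
d(s,t)\le\sqrt2\,(2n)^{-H}\le((m-1)/n)^H\le\rho(s,t).
\]
In all other cases $d\le\rho$ by the monotonicity and subadditivity of $x^H$.
Since $X$ vanishes on the grid,
$\Delta_n(X)\ge(2n)^{-H}\E\max_j\eta_j\sim(2n)^{-H}\sqrt{2\ln n}$.

\medskip
(ii) Write $B=B^H$ and $\psi_n:=n^{-H}\sqrt{\ln n}$.

\emph{The bumps.} For $t\in[0,1)$ and $k\ge1$, let $[u_k,v_k)$ be the dyadic
interval of length $2^{-k}$ that contains $t$. Put
\[
G_N(t):=\sum_{k=1}^N2^{kH}(2B_t-B_{u_k}-B_{v_k}),\qquad
\xi_k(t):=2^{kH}(B_{v_k}-B_{u_k}).
\]
By the Corollary, $B$ satisfies (R). So the covariance of the $j$th and $k$th
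terms of $G_N(t)$ is at most $4A2^{-\varepsilon H|k-j|}$ in absolute value.
Hence $\|G_N(t)\|_2\le b\sqrt N$ for some $b=b(H)$.

One of the points $u_k,v_k$ is an odd multiple of $2^{-k}$, while all other
points occurring in $\xi_1(t),\dots,\xi_k(t)$ are even multiples of $2^{-k}$.
By Proposition~\ref{pfbm}(ii),
$\Var(\xi_k(t)\mid\xi_1(t),\dots,\xi_{k-1}(t))\ge c_H$. Thus the vector
$(\xi_k(t))_{k\le N}$ has a density bounded by $(2\pi c_H)^{-N/2}$. As $t$
varies there are $2^N$ such vectors, and the $\ell_1$-ball of radius $aN$ in
$\R^N$ has volume $(2aN)^N/N!\le(2ea)^N$. With $a:=\sqrt{2\pi c_H}/(8e)$ we
obtain
\begin{equation}\label{osc}
\P\Bigl(\min_{0\le t<1}\sum_{k=1}^N|\xi_k(t)|\le aN\Bigr)\le2^{-N}.
\end{equation}

For $n\ge4$ let $N:=\lfloor\log_4n\rfloor$, and define
\[
P^n_t:=n^{-H}\sin^2(\pi nt)\,\frac{G_N(\lfloor nt\rfloor/n)}{b\sqrt N},
\quad 0\le t<1,\qquad P^n_1:=0 .
\]
This process has Lipschitz paths and vanishes on the grid $\{i/n\}$. Moreover,
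\begin{equation}\label{P}
\begin{split}
\|P^n_t-P^n_s\|_2&\le\min\{\pi n^{1-H}|t-s|,\,2n^{-H}\},\\
\E\max_t|P^n_t|&\le n^{-H}\sqrt{2\ln(2n)} .
\end{split}
\end{equation}

\emph{Their effect.} Let $c:=a/(10b)$ and $\delta>0$. Let $Y=B+W$, where $W$ is
a fixed finite linear combination of the processes just defined. We claim that
\begin{equation}\label{claim}
\Delta_n(Y+\delta P^n)\ge2c\delta\psi_n\qquad\text{for infinitely many } n.
\end{equation}
Let $\Lambda$ be the random Lipschitz constant of $W$, and let $\tau$ be the
leftmost point of maximum of $Y$ on $[0,1]$. By Proposition~\ref{pfbm}(iii),
applied to $B_t$ and to $B_{1-t}-B_1$, we have $0<\tau<1$ a.s. Put
$t_n:=\lfloor n\tau\rfloor/n$ and $\epsilon_n:=Y_\tau-Y_{t_n}$. By H\"older
continuity of the paths, $\epsilon_n=O(n^{-H/2})$ a.s.

Since $Y_u\le Y_\tau$, we have
$B_{t_n}-B_u\ge-\epsilon_n-\Lambda|t_n-u|$ for all $u\in[0,1]$. Take the
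dyadic intervals containing $t_n$. The identity $x+y=|x-y|+2\min(x,y)$ gives
\[
2B_{t_n}-B_{u_k}-B_{v_k}\ge|B_{v_k}-B_{u_k}|-2\epsilon_n-2^{1-k}\Lambda .
\]
Multiply by $2^{kH}$ and sum over $k\le N$. As $2^{NH}\le n^{H/2}$ and $H<1$,
\[
G_N(t_n)\ge\sum_{k=1}^N|\xi_k(t_n)|-O(1)\quad\text{a.s.}
\]
By \eqref{osc}, the probability of $\Omega_n:=\{G_N(t_n)\ge aN/2\}$ tends to
one.

The maximum of $Y+\delta P^n$ over the grid is at most $Y_\tau$. Its maximum
over $[0,1]$ is at least $Y_\tau+\delta P^n_\tau$. Since the difference of the
two maxima is also non-negative,
\[
\Delta_n(Y+\delta P^n)\ge\frac{\delta a\sqrt N}{2b\,n^H}\,
\E\bigl[\sin^2(\pi n\tau);\Omega_n\bigr].
\]
Because $0<\tau<1$, the Ces\`aro means of $\sin^2(\pi n\tau)$ tend to $1/2$. So
the upper limit of the last expectation is at least $1/2$. As
$N\sim\ln n/\ln4$ and $4\sqrt{\ln4}<5$, this proves \eqref{claim}.

\emph{The process.} Let $Y^0:=B$ and $Y^m:=Y^{m-1}+\delta P^{n_m}$. By
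\eqref{P} and \eqref{claim}, we can choose $n_1,n_2,\dots$ successively so that
$n_{m+1}\ge2n_m$ and
\[
\Delta_{n_m}(Y^m)\ge2c\delta\psi_{n_m},\qquad
\E\max_t|P^{n_m}_t|\le2^{-m-1}c\,\psi_{n_j}\quad\text{for all } 1\le j<m .
\]
Then $Y^m$ converges uniformly a.s.\ to a continuous zero-mean Gaussian process
$X$, and for every $j$
\[
\Delta_{n_j}(X)\ge\Delta_{n_j}(Y^j)-2\delta\sum_{m>j}\E\max_t|P^{n_m}_t|
\ge c\delta\psi_{n_j}.
\]
Finally, sum the first bound in \eqref{P} separately over $n_m|t-s|\le1$ and
$n_m|t-s|>1$. This gives
\[
|d(s,t)-\rho(s,t)|\le\delta\Bigl(\frac\pi{1-2^{H-1}}+\frac2{1-2^{-H}}\Bigr)\rho(s,t),
\]
and it remains to take $\delta$ small.
\end{proof}

\section{Examples}\label{s6}

Here we apply Theorems~\ref{upper} and~\ref{two} to processes whose increments
need not be stationary. Most of them appear in \cite[Section 5]{BMNZ}. The
constants in this section may depend on all the parameters of the process.

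\smallskip
\noindent{\bf 1.~Strongly locally nondeterministic processes.} Suppose that
$d\le\rho$ and, for some $c>0$,
\begin{equation}\label{slnd}
\Var(X_t\mid X_u:u\in[0,1],\ |u-t|\ge h)\ge c^2h^{2H},\qquad0<h\le t\le1 .
\end{equation}
Then (N) holds. To see this, put $\ell:=r^{1/H}$ and
$U:=2\ell\mathbb Z\cap[0,1]$, and let $\Pi_r$ project onto the orthogonal
complement of $\{X_u:u\in U\}$. Then $\|\Pi_rX_t\|_2\le(2\ell)^H\le2r$. If
$0<|t-s|\le\ell$, one of the two points, say $t$, is at distance at least
$h:=|t-s|/2$ from $U$. In particular $t\ge h$. Conditioning on $X_s$ as well
and using \eqref{slnd}, we get $\|\Pi_r(X_t-X_s)\|_2\ge c\rho(s,t)/2$.

\smallskip
\noindent{\bf 2.~Sub-fractional Brownian motion.} This is the process
$X_t=(B^H_t+B^H_{-t})/\sqrt2$, so $d\le\sqrt2\rho$. Property \eqref{slnd}
follows from Proposition~\ref{pfbm}(ii), since all non-positive times are at
distance at least $h$ from $t$. The covariance equals
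$-\frac12|t-s|^{2H}+\Gamma(s,t)$, where
$\Gamma(x,y)=x^{2H}+y^{2H}-\frac12(x+y)^{2H}$.

Take $\varepsilon:=1-H$ and $\beta_\pm:=(1\pm\varepsilon)H\in(0,1)$. The first
term of the covariance contributes to the left-hand side of (R) exactly as for
the fBm. For the second, $\partial_x\partial_y\Gamma$ is a multiple of
$(x+y)^{2H-2}$, so
\begin{equation}\label{Gam}
|\partial_x\partial_y\Gamma(x,y)|\le\text{const}\cdot x^{\beta_+-1}y^{\beta_--1},
\qquad x,y>0 .
\end{equation}
The integral of the right-hand side over a rectangle $I\times J$ is at most a
constant times $|I|^{\beta_+}|J|^{\beta_-}$. This proves (R). By
Theorem~\ref{two} applied to $X/\sqrt2$, the error $\Delta_n(X)$ is of exact
order $n^{-H}$ for every $H\in(0,1)$.

\smallskip
\noindent{\bf 3.~Bi-fractional Brownian motion.} Let $a\in(0,2)$, $K\in(0,1)$
and $H:=aK/2$. Let $X$ have covariance $\Gamma(s,t)-2^{-K}|t-s|^{2H}$, where
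$\Gamma(x,y)=2^{-K}(x^a+y^a)^K$. Then $d\le\sqrt2\rho$, see \cite{HV}. The
function $|\partial_x\partial_y\Gamma|$ is at most a constant times
$(xy)^{a-1}\max(x,y)^{2H-2a}$. Since $\beta_\pm\le a$, this gives \eqref{Gam}
and hence (R).

To check (N), write the covariance, following \cite{HV}, as
\[
\int_0^\infty\bigl(e^{-u|t-s|^a}-e^{-u(s^a+t^a)}\bigr)\mu(du),\qquad
\mu(du)=\text{const}\cdot u^{-1-K}du .
\]
The integrand is the covariance of a stationary Gaussian process conditioned
on its value at zero. So $X$ can be realized as an integral of independent
components indexed by $u$. Let $\Pi_r$ retain the components with
$u>r^{-2/K}$. Then
\[
\|\Pi_r(X_t-X_s)\|_2^2=\int_{r^{-2/K}}^\infty
\bigl[2(1-e^{-u|t-s|^a})-(e^{-us^a}-e^{-ut^a})^2\bigr]\mu(du).
\]
The expression in square brackets lies in $[0,2]$, and it is at least $1-2/e$
for $u\ge\rho(s,t)^{-2/K}$. Since $\mu((x^{-2/K},\infty))$ is proportional to
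$x^2$, condition (N) follows. Thus $\Delta_n(X)$ is again of exact order
$n^{-H}$.

\smallskip
\noindent{\bf 4.~Volterra processes of convolution type.} Let
$X_t=\int_0^tk(t-u)\,dB^{1/2}_u$, where $k\in L_2[0,1]$ is any kernel for which
\eqref{hol} holds. For $s<t$,
\[
d(s,t)^2=\int_0^{t-s}k(v)^2dv+\int_0^s\bigl(k(v+t-s)-k(v)\bigr)^2dv,
\]
which does not decrease when $s$ and $t$ are shifted to the right. Hence
$X_{1-t}$ satisfies \eqref{shift} with $\kappa=0$. Time reversal preserves
$\Delta_n$, so \eqref{new} holds for $X$.

\smallskip
\noindent{\bf 5.~Wiener integrals with respect to the fBm.} Let $H\ge1/2$ and
$X_t=\int_0^tf\,dB^H$, where $f$ is positive and H\"older continuous of order
$H$ on $[0,1]$. Then $f(x+h)\le(1+\kappa h^H)f(x)$ for some $\kappa$. For
$H>1/2$,
\[
d(s,t)^2=H(2H-1)\int_s^t\!\int_s^tf(x)f(y)|x-y|^{2H-2}dx\,dy,
\]
and for $H=1/2$ one has $d(s,t)^2=\int_s^tf^2$. In both cases \eqref{shift}
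holds, and so does \eqref{hol} with $C=\max f$. Thus Theorem~\ref{upper}(i)
applies.

\section{Appendix: Known facts about Gaussian processes}

All Gaussian families below have zero mean.

\begin{proposition}[Sudakov--Fernique inequality, see \cite{AT}]\label{pSF}
If $(X_t)$ and $(Y_t)$ are finite Gaussian families with
$\|Y_s-Y_t\|_2\le\|X_s-X_t\|_2$ for all $s,t$, then $\E\max Y\le\E\max X$. By
monotone convergence, the same holds for the suprema of separable processes.
\end{proposition}

\begin{proposition}[Maximal and concentration inequalities, see \cite{BLM}]
\label{pmax}
{\rm(i)} If integrable variables $\xi_1,\dots,\xi_N$ satisfy
$\E e^{\lambda\xi_j}\le e^{\lambda^2v^2/2}$ for all $\lambda\ge0$, then
$\E\max_j\xi_j\le v\sqrt{2\ln N}$.

{\rm(ii)} If $\zeta$ is the maximum of a continuous Gaussian process on a
compact interval, with variances at most $v^2$, then
$\E e^{\lambda(\zeta-\E\zeta)}\le e^{\lambda^2v^2/2}$ for all $\lambda$.
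\end{proposition}

\begin{proposition}[Talagrand's comparison theorem, {\cite[Section 2.4]{Tal}}]
\label{pTal}
Let $(X_t)$ be a finite Gaussian family, and let a process $(Y_t)$ with the
same index set satisfy
$\P(|Y_s-Y_t|\ge u)\le2\exp\{-u^2/\|X_s-X_t\|_2^2\}$ for all $s,t$ and $u>0$.
Then $\E\max_{s,t}|Y_s-Y_t|\le L_0\,\E\max_tX_t$, where $L_0$ is an absolute
constant.
\end{proposition}

\begin{proposition}[Spectral representation, \cite{Kolm}]\label{pspec}
Let $(X_t)_{t\ge0}$ be a continuous Gaussian process with stationary increments
and $X_0=0$. Put $e_t(\omega):=(e^{i\omega t}-1)/(i\omega)$ and $e_t(0):=t$.
There is a symmetric measure $F$ on $\R$ such that
$\E X_sX_t=\int e_s\overline{e_t}\,dF$. Thus $X_t$ can be realized as the image
of $e_t$ under an isometry from the real Hilbert space
$\{f\in L_2(F):f(-\omega)=\overline{f(\omega)}\}$ onto a Gaussian space $\cH$.
This also extends $X$ to a process on $\R$ with stationary increments.
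\end{proposition}

\begin{proposition}[Properties of the two-sided fBm]\label{pfbm}
{\rm(i)} $M_H\ge1/(5\sqrt H)$ {\rm\cite[Theorem 1]{BMNZ}}.

{\rm(ii)} There is $c_H>0$ such that
$\Var(B^H_t\mid B^H_u:u\in\R,\ |u-t|\ge h)\ge c_Hh^{2H}$ whenever $0<h\le|t|$
{\rm\cite{Pitt}}.

{\rm(iii)} Almost surely, the paths are locally H\"older continuous of every
order below $H$. By the law of the iterated logarithm {\rm\cite{Orey}},
$\limsup_{t\downarrow0}B^H_t/t=\infty$ a.s.
\end{proposition}

\end{document}
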